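# Optimally Adjusted Estimators in Statistical Learning: From Any Limit Law to the Best Normal One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an estimator, available only as a black box, satisfies $\sqrt n(\beta_n-\beta_*)\Rightarrow L$. The unknown law $L$ may be biased, non-normal, or without moments. We adjust the estimator by refitting it on subsamples, and prove that the result is asymptotically linear, *unbiased* and *normal*. Its asymptotic variance is bounded by an explicit functional of $L$ that never exceeds the inverse Fisher information of $L$. For example, a Laplace limit with variance $2$ becomes a normal limit with variance at most $2/\pi$. We prove that this bound is the best possible for every $L$, which determines the least asymptotic mean squared error that an adjustment can guarantee. The only tuning parameter must grow slowly relative to the speed of convergence. One choice covers all polynomial speeds, and we show that the speed cannot be ignored altogether. Applied to Wasserstein distributionally robust regression, the adjustment needs no bias formula and attains the oracle covariance for every transport norm.

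## 1 Introduction

Many learning procedures converge at the rate $\sqrt n$ to a law that is not a centered normal. A leading example is Wasserstein distributionally robust optimization (WDRO) with radius $\tau/\sqrt n$. For smooth losses and the Euclidean cost, its limit is $\mathcal N(f,D)$, typically with $f\ne0$ (Blanchet et al., 2022). For other costs, the limit can put positive mass on a subspace.

Xie and Huo (2024) asked how such an estimator should be adjusted. For a limit $\mathcal N(f,D)$, they show that the least asymptotic mean squared error over smooth deterministic transformations is $\operatorname{tr}(D)$, and they attain it by estimating a formula for $f$. We study the question without normality, without a formula, and without restricting the transformation:

> If all we know is that $\sqrt n(\beta_n-\beta_*)$ converges to some law $L$, can the estimator be made asymptotically unbiased and normal? What is the least variance that can be guaranteed?

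The first answer is yes. The second is neither the variance of $L$ nor its inverse Fisher information. In one dimension, it is the largest $\sigma^2$ such that every shift of $L$ is at least as hard to detect as the same shift of $\mathcal N(0,\sigma^2)$.

| Limit law, up to translation | Variance | Inverse Fisher information | Least guaranteed variance |
|---|---|---|---|
| $\mathcal N(f,v)$ | $v$ | $v$ | $v$ |
| Standard Laplace | $2$ | $1$ | $2/\pi$ |
| Standard Gumbel | $\pi^2/6$ | $1$ | $0$ |

The value $0$ means that the adjusted estimator has error $o_p(n^{-1/2})$. Our adjustment attains these values without knowing $L$, the model or the loss. It assumes no expansion, smoothness or moments of the estimator. If the original estimator converges to $L$ uniformly over a model, the guarantees are uniform too.

### 1.1 Related Work

The generalized jackknife removes a bias of known order (Schucany et al., 1971). Subsampling estimates $L$ under weak convergence alone (Politis and Romano, 1994) and can be used to recenter an estimator, but recentering keeps the shape of $L$. Averaging over subsamples reduces variance (Bühlmann and Yu, 2002). Minsker (2022) uses U-statistics of growing order to remove the efficiency loss of the median of means. We use the same projection effect, with the optimal moment weighting of Hansen (1982). Recent work on black-box de-biasing, such as Gu et al. (2026), concerns nuisance fits within a specified model.

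The convolution theorem of Hájek (1970) starts from a model and constrains the possible limit laws. So does the spread inequality of Klaassen (1989). We go in the opposite direction, from a limit law to a better estimator. Our lower bound adapts the averaging argument of Le Cam's almost-everywhere convolution theorem (van der Vaart, 1998, Section 8.6). The comparison with Gaussian shifts is the ordering of Blackwell (1953), which also underlies Gaussian differential privacy (Dong et al., 2022). To our knowledge, its role as the exact limit of adjustment is new.

### 1.2 Organization of this Paper

Section 2 constructs the adjustment and states its guarantees. Section 3 shows that they cannot be improved. Section 4 treats the WDRO estimator, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Adjustment Technique

The observations $X_1,\dots,X_n$ are i.i.d. from $P_*$, and the target is $\beta_*\in\mathbb R^d$ with $d$ fixed. An *algorithm* is a sequence of measurable, possibly randomized, maps $\beta_m$ from samples of size $m$ to $\mathbb R^d$. We call $P_*$, $\beta_*$ and the algorithm together a *problem*. Let $L_m$ be the law of
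$$Z_m=\sqrt m\,\big(\beta_m(X_1,\dots,X_m)-\beta_*\big).$$
We write $d_{BL}$ for the largest difference of expectations over 1-Lipschitz functions bounded by one. The standard normal distribution function and density are $\Phi$ and $\varphi$. For $V\succeq0$, let $\mathcal E(V)=\{V^{1/2}u:\|u\|_2\le1\}$.

### 2.1 The Shift Body of a Limit Law

By the Neyman–Pearson lemma, the best level-$p$ test of $\mathcal N(0,1)$ against $\mathcal N(t,1)$ has power $\Psi_t(p)=\Phi(\Phi^{-1}(p)+|t|)$.

**Definition 1 (Shift Body).** Let $Z\sim L$. The set $K(L)$ consists of all $b\in\mathbb R^d$ such that
$$\mathbb E\,g(Z+tb)\le\Psi_t\big(\mathbb E\,g(Z)\big)\quad\text{for all }t\in\mathbb R\text{ and all Borel }g:\mathbb R^d\to[0,1].\tag{1}$$
Its support function is $\sigma_L(a)=\sup_{b\in K(L)}\langle a,b\rangle$.

**Proposition 2 (Properties).** *Let $Z\sim L$ and $G\sim\mathcal N(0,1)$.*

**a.** *$K(L)$ is compact, convex and symmetric, and is unchanged when $L$ is translated. Moreover, $K(\mathcal N(f,D))=\mathcal E(D)$.*

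**b.** *$\langle a,Z\rangle$ has the law of $\sigma_L(a)G+r(G)$ for a nondecreasing function $r$. Hence $\sigma_L(a)^2\le\operatorname{Var}\langle a,Z\rangle$, strictly unless $\langle a,Z\rangle$ is normal or constant. For all $c\in\mathbb R$ and $x\ge0$,*
$$\mathbb P(|\langle a,Z\rangle-c|\le x)\le\mathbb P(|\sigma_L(a)G|\le x).\tag{2}$$

**c.** *If $L$ has a finite Fisher information matrix $\mathcal I$ for location, then $K(L)\subset\mathcal E(\mathcal I^{-1})$.*

**d.** *If $Z$ differs from a $\mathcal N(0,D)$ vector by a bounded random vector, then $K(L)\subset\mathcal E(D)$. If $L(\mathcal V)>0$ for a linear subspace $\mathcal V$, then $K(L)\subset\mathcal V$.*

**e.** *If $d=1$ and $L$ has distribution function $F$ and a positive log-concave density, then $\sigma_L(1)=\inf_x\varphi(\Phi^{-1}(F(x)))/F'(x)$.*

### 2.2 Definition of the Adjusted Estimator

To obtain uniform statements, we let the problem change with $n$ and suppress this in the notation.

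**Assumption 3.** *We have $L_n\Rightarrow L$ and $\max_{\sqrt n\le m\le n}d_{BL}(L_m,L_n)\le\delta_n$, where $\delta_n\to0$.*

For a fixed problem, Assumption 3 says only that $Z_n$ converges in distribution.

Enumerate $\mathbb Q^d$ as $u_1,u_2,\dots$ and set
$$g_{2l-1}(z)=\frac{\cos\langle u_l,z\rangle}{(1+\|u_l\|_2)^2},\qquad g_{2l}(z)=\frac{\sin\langle u_l,z\rangle}{(1+\|u_l\|_2)^2}.$$
These functions, their gradients and their Hessians have norm at most one.

**Definition 4 (Adjusted Estimator).** Given an integer $q\ge3$, let $k=\lceil\log q\rceil$ and $g=(g_1,\dots,g_k)^\top$. Compute $\beta_n$ on the full sample, and form $q$ disjoint blocks of size $n'=\lfloor n/q\rfloor$.

1. For $j=1,\dots,k+1$, let $N_j=q^{j+1}$ and $m_j=\lfloor n/N_j\rfloor$. From each block, draw $N_j$ independent ordered subsamples $S$ of size $m_j$, each uniformly without replacement. Run the algorithm on each, with fresh randomness.
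2. Let $U_{ij}$ be the average of $g\big(\sqrt{m_j}(\beta_{m_j}(S)-\beta_n)\big)$ over the subsamples of size $m_j$ in block $i$. Let $\widehat\Gamma_j$ be the average of the Jacobian $\nabla g$ at the same points, over all blocks.
3. Stack $(U_{ij}-U_{i,k+1})/\sqrt{m_j}$, $j\le k$, into $\Delta_i\in\mathbb R^{k^2}$. Stack $\widehat\Gamma_j$, $j\le k$, into $\widehat\Gamma\in\mathbb R^{k^2\times d}$. With $\bar\Delta=q^{-1}\sum_i\Delta_i$, put
$$\widehat\Lambda=\frac{n'}q\sum_{i=1}^q(\Delta_i-\bar\Delta)(\Delta_i-\bar\Delta)^\top,\qquad\widehat\Omega=\widehat\Lambda+\frac Ik,\qquad\widehat W=(\widehat\Gamma^\top\widehat\Omega^{-1}\widehat\Gamma)^{-1}\widehat\Gamma^\top\widehat\Omega^{-1}.$$

Take $\widehat W=0$ if the inverse does not exist. The adjusted estimator and its covariance estimate are
$$\beta_n^A=\beta_n+\widehat W\bar\Delta,\qquad\widehat\Sigma_n=\widehat W\widehat\Lambda\widehat W^\top.$$

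The smallest subsample size serves as a reference for the unknown law $L$. At the larger sizes, centering at $\beta_n$ instead of $\beta_*$ shifts the subsample distribution measurably. The adjustment estimates this shift and removes it.

### 2.3 Asymptotically Unbiased and Normal

**Theorem 5 (Adjustment Technique).** *Suppose that Assumption 3 holds and that $q=q_n$ satisfies*
$$q\to\infty,\qquad q^{k+2}=o(\sqrt n),\qquad q^k\delta_n=O(1).\tag{3}$$
*Then there are functions $\phi_n$ with $\mathbb E\phi_n(X_1)=0$, $\sup_x\|\phi_n(x)\|_2=o(\sqrt n)$ and bounded covariance matrices $\Sigma_n=\operatorname{Cov}\phi_n(X_1)$ such that the following hold.*

**a.** *We have*
$$\sqrt n(\beta_n^A-\beta_*)=\frac1{\sqrt n}\sum_{s=1}^n\phi_n(X_s)+o_p(1),$$
*and the $d_{BL}$ distance between the law of this vector and $\mathcal N(0,\Sigma_n)$ tends to zero.*

**b.** *$\widehat\Sigma_n-\Sigma_n\to_p0$.*

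**c.** *$\limsup_na^\top\Sigma_na\le\sigma_L(a)^2$ for every $a\in\mathbb R^d$.*

By (2), every linear functional of $\beta_n^A$ is asymptotically at least as concentrated around the truth as the same functional of any recentered version of $\beta_n$.

Part c is the main step, and its proof is by duality. If no weighting has small variance, then one perturbation of $P_*$ shifts the law of the estimator rigidly, to first order, at all $k$ subsample sizes. At a given size, the score of this perturbation may have a Poisson component. At some size, however, it must be nearly Gaussian, and this places the shift in $K(L)$.

**Remark 6.**

- *Choice of $q$.* Every sufficiently slowly growing $q$ satisfies (3). The single choice $q=\lceil\log n\rceil$ works whenever $d_{BL}(L_m,L)=O(m^{-c})$ for some unknown $c>0$.
- *Cost.* The subsample sizes add up to at most $(k+1)qn$. This is $O(n\log n\log\log n)$ for that choice.
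- *Uniformity.* Suppose that $d_{BL}(L_m,L_P)\to0$ uniformly over $P$ in a model, and that the family of limits $L_P$ is tight. Passing to subsequences shows that parts a and b hold uniformly. So does part c if $L_P$ does not depend on $P$.

The bound in part c is a worst case over algorithms. For a given algorithm the adjustment can do better, even when $L$ is normal. Under a uniform form of regularity, it removes the whole noise factor in the convolution theorem.

**Corollary 7 (Efficiency).** *Let $\beta_*=\beta(P_*)$ for a functional $\beta(\cdot)$, and let $\mathcal Q_m=\{Q:\chi^2(Q\|P_*)\le1/m\}$. Suppose that, uniformly over $Q\in\mathcal Q_m$, the law of $\sqrt m(\beta_m-\beta(Q))$ under $Q$ tends to $L$ and*
$$\beta(Q)-\beta(P_*)=\mathbb E_Q\phi_*+o(m^{-1/2}),$$
*where $\phi_*\in L^2(P_*)$ is centered. Then, for every sufficiently slowly growing $q$,*
$$\sqrt n(\beta_n^A-\beta_*)=\frac1{\sqrt n}\sum_{s=1}^n\phi_*(X_s)+o_p(1).$$

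At rates slower than $\sqrt n$, a simpler adjustment removes the limit law altogether.

**Proposition 8 (Slower Rates).** *Let $0<\gamma<1/2$. Replace $\sqrt m$ by $m^\gamma$ in $Z_m$ and in step 2 of Definition 4. Let $\bar U_j=q^{-1}\sum_iU_{ij}$, and let $\widehat\Gamma_1^+$ be the pseudoinverse of $\widehat\Gamma_1$. Under Assumption 3 and (3),*
$$\beta_n+m_1^{-\gamma}\widehat\Gamma_1^+(\bar U_1-\bar U_2)=\beta_*+o_p(n^{-\gamma}).$$

Pfanzagl (2000) proved related results on the nonexistence of locally uniform limit laws at optimal slow rates. Banerjee et al. (2019) study the gains from averaging cube-root estimators.

## 3 Optimality of the Adjustment

The next result applies to all estimators with limit laws, including those that know the model and never call the algorithm.

**Theorem 9 (Lower Bound).** *For every law $L$ on $\mathbb R^d$, there are normal distributions $P_\omega$ on $\mathbb R$ and targets $\beta_\omega\in\mathbb R^d$, indexed by $\omega\in\{0,1\}^{\mathbb N}$, with the following properties.*

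**a.** *One algorithm satisfies $d_{BL}(L_m,L)=O(m^{-1/6})$ uniformly in $\omega$.*

**b.** *Suppose that a possibly randomized estimator satisfies $\sqrt n(\widetilde\beta_n-\beta_\omega)\Rightarrow M_\omega$ under $P_\omega$ for every $\omega$. Then $K(M_\omega)\supset K(L)$ for almost every $\omega$ under fair coin tossing.*

Let $\mathcal C(L)$ be the class of all fixed problems in which $L_m$ converges to $L$ at a polynomial speed. By an *adjustment* we now mean any randomized rule that uses the data, the algorithm and $L$, but is not told $P_*$ or $\beta_*$. As in Xie and Huo (2024), the asymptotic mean squared error is the second moment of the limit law.

**Corollary 10 (Least Asymptotic Mean Squared Error).** *There is an adjustment with limit $\mathcal N(0,V)$ on every problem in $\mathcal C(L)$ if and only if $K(L)\subset\mathcal E(V)$. Among all adjustments that have a limit law on every problem in $\mathcal C(L)$, the least worst-case asymptotic mean squared error is*
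$$\min\{\operatorname{tr}(V):K(L)\subset\mathcal E(V)\}.$$

For $d=1$, this value is $\sigma_L(1)^2$. For $L=\mathcal N(f,D)$ it is $\operatorname{tr}(D)$, so the value found by Xie and Huo remains optimal over all data-dependent adjustments.

Condition (3) ties $q$ to the speed of convergence. Some such dependence is unavoidable.

**Proposition 11 (Necessity of a Speed).** *There are a law $L$ with $K(L)=\{0\}$, a model, and an algorithm with limit $L$ at every point of the model, such that no estimator has error $o_p(n^{-1/2})$ at every point.*

## 4 Adjusted WDRO Estimator

The WDRO algorithm on $m$ observations minimizes the worst-case expected loss over a Wasserstein ball of radius $\tau/\sqrt m$ around their empirical distribution. In the setting of Xie and Huo (2024), its limit is $\mathcal N(f,D)$. Theorem 5 therefore removes the bias, with covariance asymptotically at most $D$, and never evaluates $f$.

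We now consider costs for which the limit need not be normal. Features are transported under an arbitrary norm with dual norm $\|\cdot\|_*$, and responses are fixed. For logistic regression with the 1-Wasserstein ball, the WDRO estimator minimizes
$$\mathbb E_{\mathbb P_m}\log\big(1+e^{-Y\langle\mathbf X,\beta\rangle}\big)+\tau\|\beta\|_*/\sqrt m$$
(Shafieezadeh-Abadeh et al., 2015). For linear regression with the 2-Wasserstein ball, it minimizes
$$\big(\mathbb E_{\mathbb P_m}(Y-\langle\mathbf X,\beta\rangle)^2\big)^{1/2}+\tau\|\beta\|_*/\sqrt m$$
(Blanchet et al., 2019).

Assume that $\tau>0$, that the model is well specified, and that $\mathbb E\mathbf X\mathbf X^\top$ is finite and positive definite. In the linear model, assume $\operatorname{Var}(Y\mid\mathbf X)=\sigma^2>0$. Let $D$ be the asymptotic covariance of the unpenalized estimator. Let $\Xi$ be the subdifferential of $\|\cdot\|_*$ at $\beta_*$, and let $\mathcal V=(\Xi-\Xi)^\perp$. For the $\ell_\infty$ cost, $\mathcal V$ consists of the vectors supported on the support of $\beta_*$. For a matrix $R$ whose columns form a basis of $\mathcal V$, put
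$$D_{\mathcal V}=R(R^\top D^{-1}R)^{-1}R^\top,$$
with $D_{\mathcal V}=0$ if $\mathcal V=\{0\}$. This is the covariance of the oracle estimator that is told $\mathcal V$.

**Proposition 12 (Oracle Covariance).** *In both models, the WDRO estimator has a limit law $L$, and $K(L)=\mathcal E(D_{\mathcal V})$. Hence, for every sufficiently slowly growing $q$, its adjusted version is asymptotically unbiased and normal, with $\limsup_na^\top\Sigma_na\le a^\top D_{\mathcal V}a$ for all $a$.*

If the dual norm is not differentiable at $\beta_*$, then $\operatorname{tr}(D_{\mathcal V})<\operatorname{tr}(D)$. Like other oracle properties, this gain is pointwise in $\beta_*$. The WDRO estimator itself does not converge uniformly near such points.

## 5 Discussion

A limit law at the rate $\sqrt n$ is enough to construct an asymptotically linear, unbiased and normal estimator. The shift body of that law determines exactly which normal limits can be guaranteed.

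The results are asymptotic and hold in fixed dimension. Definition 4 is designed to reach the sharp constant, and it needs very large samples; we make no claim about its performance in moderate ones. The lower bound concerns estimators that have limit laws. We do not determine the best worst-case risk among estimators without one.

## Appendix A. Proof

We use the following form of the theorem of Blackwell (1953); see also Dong et al. (2022). If laws $M_0,M_1$ on $\mathbb R^d$ satisfy $\int g\,dM_1\le\Psi_t(\int g\,dM_0)$ for all Borel $g:\mathbb R^d\to[0,1]$, then some Markov kernel sends $\mathcal N(0,1)$ to $M_0$ and $\mathcal N(t,1)$ to $M_1$.

The function $\Psi_t$ is continuous on $[0,1]$. By approximation in $L^1$ under the laws of $Z$ and $Z+tb$, it suffices to check (1) for smooth $g:\mathbb R^d\to(0,1)$ that are constant outside a compact set.

### A.1 Proof of Proposition 2

**a.** Symmetry and translation invariance are immediate, and continuous test functions give closedness. For convexity, apply (1) successively to the shifts $t\lambda b$ and $t(1-\lambda)b'$, and use $\Psi_{t\lambda}\circ\Psi_{t(1-\lambda)}=\Psi_t$. The normal case is the Neyman–Pearson lemma. Boundedness is shown next.

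**b.** Let $F$ be the distribution function of $\langle a,Z\rangle$ and let $Q=F^{-1}\circ\Phi$, so that $Q(G)$ has distribution function $F$. Take $b\in K(L)$ with $s=\langle a,b\rangle>0$. Applying (1) to half-spaces gives $F(x+st)\le\Psi_t(F(x))$. Thus $0<F<1$, and $\Phi^{-1}\circ F$ is $(1/s)$-Lipschitz. It follows that
$$Q(y')-Q(y)\ge s(y'-y)\qquad(y'\ge y).\tag{4}$$
In particular, $\sigma_L(a)\le Q(1)-Q(0)<\infty$, so $K(L)$ is bounded. Also, $r(y)=Q(y)-\sigma_L(a)y$ is nondecreasing.

If the variance is finite, then $\operatorname{Cov}(G,r(G))\ge0$ gives $\operatorname{Var}Q(G)\ge\sigma_L(a)^2+\operatorname{Var}r(G)$. By (4), the preimage under $Q$ of an interval of length $2x$ is an interval of length at most $2x/\sigma_L(a)$. This proves (2).

**c.** Write $L^v$ for the law of $Z+v$. For $b\in K(L)$, Blackwell's theorem and data processing give
$$\int\big(\sqrt{dL^{tb}}-\sqrt{dL}\big)^2\le2(1-e^{-t^2/8})\le t^2/4.\tag{5}$$
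The left side is $t^2b^\top\mathcal Ib/4+o(t^2)$. Hence $b^\top\mathcal Ib\le1$.

**d.** In the first case, $Q(y)-(a^\top Da)^{1/2}y$ is bounded, so (4) gives $\sigma_L(a)^2\le a^\top Da$. In the second case, (1) implies $L(\mathcal V+tb)>0$ for all $t$. If $b\notin\mathcal V$, these are uncountably many disjoint sets of positive mass, which is impossible.

**e.** The location family has monotone likelihood ratios, so half-lines are optimal tests. Thus $b\ne0$ belongs to $K(L)$ exactly when $\Phi^{-1}\circ F$ is $(1/|b|)$-Lipschitz. ∎

For the table in Section 1, put $u=F(x)$. The Laplace density is $\min(u,1-u)$. Since $\varphi\circ\Phi^{-1}$ is concave and symmetric, the infimum in part e is attained at $u=1/2$ and equals $\sqrt{2/\pi}$. The Gumbel density is $u\log(1/u)$, and the ratio tends to zero as $u\to0$.

### A.2 Proof of Theorem 5

We begin with two lemmas. The first uses a differential inequality familiar from Gaussian isoperimetry (Bakry and Ledoux, 1996).

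**Lemma 13.** *Let $Z\sim L$ and $G\sim\mathcal N(0,s^2)$ be defined on one probability space, with $0\le s\le1$. If $\mathbb E[Gg_l(Z)]=\mathbb E\langle\nabla g_l(Z),b\rangle$ for all $l$, then $b\in K(L)$.*

**Proof.** By continuity in $u$, the identity holds for every function $e^{i\langle u,z\rangle}$. By Fourier inversion, it holds for all smooth compactly supported functions. It also holds for constants.

Take a smooth $g:\mathbb R^d\to(0,1)$ that is constant outside a compact set, and let $p(t)=\mathbb Eg(Z+tb)$. Among $[0,1]$-valued variables with a given mean, the covariance with $G$ is maximized by the indicator of an upper tail of $G$. Therefore
$$|p'(t)|=|\mathbb E[Gg(Z+tb)]|\le\varphi\big(\Phi^{-1}(p(t))\big).$$
So $\Phi^{-1}\circ p$ is 1-Lipschitz, which gives (1). ∎

For large $n$, the subsample sizes satisfy
$$m_1\le n'/q,\qquad m_{j+1}\le m_j/q,\qquad m_j\ge n/(2N_j)\ge\sqrt n.\tag{6}$$
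Let $U_{ij}^*$ be $U_{ij}$ with $\beta_*$ in place of $\beta_n$. Put
$$\mu_j=\int g\,dL_{m_j},\qquad\xi_{ij}=\sqrt{n'/m_j}\,(U_{ij}^*-\mu_j).$$
The vectors $(\xi_{ij})_j$ are centered and i.i.d. over the blocks $i$.

**Lemma 14.** *The coordinates $\xi_{ijl}$ have fourth moments bounded by an absolute constant. There are centered functions $\psi_{jl}$ with $\mathbb E\psi_{jl}^2\le1$ and $|\psi_{jl}|\le2\sqrt{m_j}$ such that*
$$\mathbb E\Big(\xi_{ijl}-\frac1{\sqrt{n'}}\sum_{s\in\text{block }i}\psi_{jl}(X_s)\Big)^2\le\frac3q.\tag{7}$$
*Moreover, for every centered $h\in L^2(P_*)$,*
$$\mathbb E[\psi_{jl}h]=\mathbb E\Big[g_l(Z_{m_j})\frac1{\sqrt{m_j}}\sum_{s\le m_j}h(X_s)\Big].\tag{8}$$

**Proof.** Write $m=m_j$. Let $H(x_1,\dots,x_m)$ be the average of $g_l(Z_m)$ over orderings of the sample and over the randomness of the algorithm. Then $H$ is symmetric and $|H|\le1$. Define
$$\psi_{jl}(x)=\sqrt m\,\big(\mathbb E[H\mid X_1=x]-\mathbb EH\big).$$
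The uniform bound is immediate, and (8) follows from symmetry.

Given the data, $U^*_{ijl}$ is an average of $N_j$ independent variables in $[-1,1]$. Their mean is the U-statistic $\bar H$ with kernel $H$ on block $i$. The contribution of this sampling error to $\xi_{ijl}$ has variance at most $n'/(mN_j)\le2/q$ and a bounded fourth moment.

By the decomposition of Hoeffding (1948),
$$\operatorname{Var}\bar H=\sum_{r=1}^m\frac{\binom mr}{\binom{n'}r}v_r,\qquad v_r\ge0,\qquad\sum_rv_r=\operatorname{Var}H\le1,\qquad v_1=\mathbb E\psi_{jl}^2.$$
After multiplication by $\sqrt{n'/m}$, the linear part of $\bar H$ is the sum in (7). Since $\binom mr/\binom{n'}r\le(m/n')^r$, the rest has variance at most $m/n'\le1/q$. It is orthogonal to the sampling error, which proves (7).

Finally, $\bar H$ is an average, over permutations of the block, of means of $\lfloor n'/m\rfloor$ i.i.d. bounded variables. Jensen's inequality gives $\mathbb E(\bar H-\mathbb EH)^4=O((m/n')^2)$. ∎

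Write $\widetilde O_p(x)$ for $O_p(k^Cx)$ with a fixed $C$. Since $k=\lceil\log q\rceil$, we have $\widetilde O_p(q^{-c})=o_p(1)$ for every $c>0$. Stack $\psi_{jl}$, $j,l\le k$, into $\psi$. Stack $k$ copies of $\int\nabla g\,dL_n$ into $\Gamma$. Put
$$\Lambda=\mathbb E\psi\psi^\top,\qquad\Omega=\Lambda+I/k.$$

**Step 1: Expansion.** For $j\le k$, the $j$th component of $\Delta_i$ satisfies
$$\sqrt{n'}\,\Delta_{ij}=\xi_{ij}+\sqrt{\frac{n'}{m_j}}(U_{ij}-U_{ij}^*)-\sqrt{\frac{m_{k+1}}{m_j}}\,\xi_{i,k+1}+e_{ij},\tag{9}$$
where
$$e_{ij}=\sqrt{n'/m_j}\,\big\{\mu_j-\mu_{k+1}-(U_{i,k+1}-U^*_{i,k+1})\big\}.$$
The arguments of $g$ in $U_{ij}^*$ exceed those in $U_{ij}$ by $\sqrt{m_j/n}\,Z_n$, and $Z_n=O_p(1)$. By (3) and (6), the last three terms of (9) are controlled as follows:

- each coordinate of the second term is at most $q^{-1/2}\|Z_n\|_2$ in absolute value;
- the coefficient of $\xi_{i,k+1}$ is at most $q^{-1/2}$;
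- each coordinate of $e_{ij}$ is at most $2\sqrt{2q^k}\,\delta_n+\|Z_n\|_2/q=O_p(1/q)$ in absolute value.

Lemma 14 and Chebyshev's inequality over the $q$ blocks now give
$$\widehat\Lambda=\Lambda+\widetilde O_p(q^{-1/2}).\tag{10}$$
The entries of $\nabla g$ are also 1-Lipschitz and bounded by one. The same recentering and variance bounds, with Assumption 3, give
$$\widehat\Gamma=\Gamma+\widetilde O_p(q^{-1/2}).\tag{11}$$

Taylor's formula shows that, coordinatewise,
$$\frac1q\sum_i(U_{ij}^*-U_{ij})=\sqrt{\frac{m_j}n}\,\widehat\Gamma_jZ_n+O\Big(\frac{m_j}n\|Z_n\|_2^2\Big).$$
Multiply (9) by $\sqrt{n/n'}$ and average over $i$. The errors in (7) and the vectors $\xi_{i,k+1}$ are centered and independent across blocks. Fewer than $q$ observations lie outside the blocks. We obtain
$$\sqrt n\,\bar\Delta=\frac1{\sqrt n}\sum_{s=1}^n\psi(X_s)-\widehat\Gamma Z_n+\widetilde O_p(q^{-1/2}).\tag{12}$$

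**Step 2: Parts a and b.** Suppose that $\int\langle\nabla g_l,b\rangle\,dL=0$ for all $l$. Then $\langle u,b\rangle\int e^{i\langle u,z\rangle}dL(z)=0$ for all $u$. A characteristic function does not vanish near the origin, so $b=0$. Hence there is a fixed $k_0$ such that, for large $n$, the first $k_0$ rows of $\Gamma$ have a uniformly bounded left inverse. Padding it with zeros gives $W_0$ with $W_0\Gamma=I$.

Put
$$V_n=(\Gamma^\top\Omega^{-1}\Gamma)^{-1},\qquad W=V_n\Gamma^\top\Omega^{-1}.$$
By the Gauss–Markov theorem, $V_n=W\Omega W^\top\preceq W_0\Omega W_0^\top$. The entries of $\Omega$ are bounded by two, so $V_n$ is bounded.

The matrices $\Omega^{-1}$, $\widehat\Omega^{-1}$ and $\Gamma$ have operator norm at most $k$. Thus (10) and (11) give $\widehat W=W+\widetilde O_p(q^{-1/2})$, and $\widehat W\widehat\Gamma=I$ with probability tending to one. By (12),
$$\sqrt n(\beta_n^A-\beta_*)=Z_n+\widehat W\sqrt n\,\bar\Delta=\frac1{\sqrt n}\sum_{s=1}^nW\psi(X_s)+\widetilde O_p(q^{-1/2}).$$
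Set $\phi_n=W\psi$. Then $\Sigma_n=W\Lambda W^\top\preceq V_n$, and $\sup\|\phi_n\|_2=O(k^{3/2}\sqrt{m_1})=o(\sqrt n)$. Lindeberg's theorem, applied along subsequences on which $\Sigma_n$ converges, completes part a. Part b follows from (10).

**Step 3: A dual perturbation.** Fix $a\ne0$ and define
$$b_n=\frac{V_na}{(a^\top V_na)^{1/2}},\qquad w=\Omega^{-1}\Gamma b_n,\qquad h=w^\top\psi.$$
The sequence $b_n$ is bounded, and $a^\top\Sigma_na\le a^\top V_na=\langle a,b_n\rangle^2$. For part c, it therefore suffices to show that every limit point $b$ of $b_n$ belongs to $K(L)$. We pass to a subsequence with $b_n\to b$.

By construction,
$$\mathbb Eh^2+\|w\|_2^2/k=w^\top\Omega w=b_n^\top V_n^{-1}b_n=1,\qquad\mathbb E[\psi h]=\Gamma b_n-w/k.$$
Let $G_j=m_j^{-1/2}\sum_{s\le m_j}h(X_s)$. Then $\mathbb EG_j^2\le1$, and (8) gives
$$\Big|\mathbb E[g_l(Z_{m_j})G_j]-\int\langle\nabla g_l,b_n\rangle\,dL_n\Big|\le k^{-1/2}\qquad\text{for all }j,l\le k.\tag{13}$$

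**Step 4: A size at which the perturbation is Gaussian.** By (6), the $k$ sets
$$A_j=\{q^{-1/4}\sqrt{m_j}<|h|\le q^{1/4}\sqrt{m_j}\}$$
are disjoint. Choose $j=j_n\le k$ with $\mathbb E[h^2\mathbf 1_{A_j}]\le1/k$. Split $h$ into the parts where $|h|$ is below, within and above this range, and center each part.

- The middle part contributes at most $k^{-1/2}$ to $G_j$ in $L^2$.
- The upper part contributes at most $2\sqrt{m_j}\,\mathbb E\big[|h|\mathbf 1\{|h|>q^{1/4}\sqrt{m_j}\}\big]\le2q^{-1/4}$ in $L^1$.
- The lower part contributes a sum of i.i.d. centered terms, each bounded by $2q^{-1/4}$, with total variance at most one.

Assumption 3 gives $Z_{m_j}\Rightarrow L$. By tightness and Lindeberg's theorem, along a further subsequence,
$$(Z_{m_j},G_j)\Rightarrow(Z,G),\qquad Z\sim L,\quad G\sim\mathcal N(0,s^2),\quad s\le1.$$
The variables $G_j$ are bounded in $L^2$ and hence uniformly integrable. For each fixed $l$, we may therefore pass to the limit in (13), which gives $\mathbb E[Gg_l(Z)]=\mathbb E\langle\nabla g_l(Z),b\rangle$. Lemma 13 yields $b\in K(L)$. ∎

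### A.3 Proof of Corollary 7

Since $\mathcal Q_n\subset\mathcal Q_m$ for $m\le n$, all sequences $Q_n\in\mathcal Q_n$ satisfy Assumption 3 with a common $\delta_n$. Choose $q$ to satisfy (3), and let $\phi_n$ be the functions given by Theorem 5 under $P_*$.

Take centered $h_n$ with $\mathbb Eh_n^2\le1$ and $\sup|h_n|=o(\sqrt n)$, and let $dQ_n=(1+h_n/\sqrt n)\,dP_*$. By Le Cam's third lemma, along subsequences, $\sqrt n(\beta_n^A-\beta(Q_n))$ has under $Q_n$ a normal limit with mean $\lim\mathbb E[(\phi_n-\phi_*)h_n]$. By Theorem 5 under $Q_n$, this mean is zero. Hence $\mathbb E[(\phi_n-\phi_*)h_n]\to0$.

Let $\phi_{*,n}$ be $\phi_*$ truncated at $n^{1/4}$ and centered. Taking $h_n$ to be a small constant multiple of each coordinate of $\phi_n-\phi_{*,n}$ shows that $\phi_n\to\phi_*$ in $L^2(P_*)$. ∎

### A.4 Proof of Proposition 8

The proof of Lemma 14 does not use the normalization of $Z_m$. We have $m_1/n\asymp q^{-2}$ and $m_2/n\asymp q^{-3}$. That lemma and Taylor's formula give
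$$\bar U_1=\mu_1-(m_1/n)^\gamma\widehat\Gamma_1Z_n+\widetilde O_p(q^{-1}+q^{-4\gamma}),\qquad\bar U_2=\mu_2+\widetilde O_p(q^{-3\gamma}).$$
As in Step 2, the smallest singular value of $\widehat\Gamma_1$ is bounded below with probability tending to one. The error of the adjusted estimator, multiplied by $n^\gamma$, is therefore $\widetilde O_p(q^{2\gamma-1}+q^{-\gamma}+q^{2\gamma}\delta_n)=o_p(1)$. ∎

### A.5 Proof of Theorem 9

Let $b_1,b_2,\dots$ list a countable dense subset of $K(L)$, with each element repeated infinitely often. Let $\epsilon_1=1/16$ and $\epsilon_{r+1}=\epsilon_r^2$. Define
$$\mu_\omega=\sum_r\omega_r\epsilon_r,\qquad P_\omega=\mathcal N(\mu_\omega,1),\qquad\beta_\omega=\sum_r\omega_r\epsilon_rb_r.\tag{14}$$

**a.** For large $m$, let $r\ge2$ be the unique index with $m^{-2/3}\le\epsilon_r<m^{-1/3}$, and put $t=\sqrt m\,\epsilon_r$. Then
$$\sqrt m\,\epsilon_{r-1}\ge m^{1/6},\qquad\sqrt m\sum_{s>r}\epsilon_s\le2m^{-1/6}.$$
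Estimate $\omega_1,\dots,\omega_{r-1}$ by the digits $\widehat\omega_s$ of the point of $\{\mu_\omega\}$ nearest to the sample mean $\bar X$. Two means that differ in one of these digits are at least $\epsilon_{r-1}/2$ apart. All these digits are thus correct except with probability at most $2\exp(-m^{1/3}/32)$. Consequently, the law of
$$T=\sqrt m\Big(\bar X-\sum_{s<r}\widehat\omega_s\epsilon_s\Big)$$
is within $O(m^{-1/6})$ of $\mathcal N(t\omega_r,1)$ in total variation.

Since $b_r\in K(L)$, Blackwell's theorem provides a kernel that sends $\mathcal N(0,1)$ to $L$ and $\mathcal N(t,1)$ to $L^{tb_r}$. Apply it to $T$ to obtain $\zeta$, and output
$$\beta_m=\sum_{s<r}\widehat\omega_s\epsilon_sb_s+\zeta/\sqrt m.$$
When the digits are correct, $\sqrt m(\beta_m-\beta_\omega)=\zeta-t\omega_rb_r+O(m^{-1/6})$. This proves part a.

**b.** Let $M_{n,\omega}$ be the law of $\sqrt n(\widetilde\beta_n-\beta_\omega)$ under $P_\omega$. For fixed $n$, it is continuous in $\omega$ on the compact product space. Hence $M_\omega$ is measurable in $\omega$.

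Fix $b$ in the dense subset and a rational $t>0$. Let $r\to\infty$ through the indices with $b_r=b$. Put $n_r=\lfloor t^2/\epsilon_r^2\rfloor$, and let $\omega^r$ be $\omega$ with its $r$th digit flipped. Flipping preserves the coin-tossing measure, so for fixed $N$,
$$\int d_{BL}(M_{n_r,\omega^r},M_\omega)\,d\omega\le\int\Big\{d_{BL}(M_{n_r,\omega},M_{N,\omega})+d_{BL}(M_{N,\omega^r},M_{N,\omega})+d_{BL}(M_{N,\omega},M_\omega)\Big\}\,d\omega.$$
Letting $r\to\infty$ and then $N\to\infty$ shows that the left side tends to zero. Along a deterministic subsequence, therefore, $M_{n_r,\omega^r}\Rightarrow M_\omega$ for almost every $\omega$. Almost surely, $\omega_r$ takes each of its two values infinitely often along this subsequence.

For continuous $g:\mathbb R^d\to[0,1]$, the Neyman–Pearson lemma gives
$$\mathbb E_{\omega^r}\,g\big(\sqrt{n_r}(\widetilde\beta_{n_r}-\beta_\omega)\big)\le\Psi_t\Big(\mathbb E_\omega\,g\big(\sqrt{n_r}(\widetilde\beta_{n_r}-\beta_\omega)\big)\Big).$$
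Also, $\sqrt{n_r}(\beta_{\omega^r}-\beta_\omega)=(1-2\omega_r)tb+o(1)$. Taking limits along each value of $\omega_r$ yields
$$\int g(z\pm tb)\,dM_\omega(z)\le\Psi_t\Big(\int g\,dM_\omega\Big).$$
There are countably many pairs $(b,t)$, so this holds for all of them outside one null set. Continuity in $t$ and closedness of $K(M_\omega)$ complete the proof. ∎

### A.6 Proof of Corollary 10

Suppose that $K(L)\subset\mathcal E(V)$, and use Definition 4 with $q=\lceil\log n\rceil$. By Theorem 5c, every limit point of $\Sigma_n$ is at most $V$ in the semidefinite order. Let $(\cdot)_+$ denote the positive part of a symmetric matrix. Add to $\beta_n^A$ the vector $n^{-1/2}(V-\widehat\Sigma_n)_+^{1/2}G$, where $G\sim\mathcal N(0,I)$ is independent of everything else. By Theorem 5a and b, the result has limit $\mathcal N(0,V)$.

Conversely, apply any adjustment that has limit laws to the algorithm of Theorem 9. For some $\omega$, we have $K(L)\subset K(M_\omega)$. If $M_\omega$ has a finite second moment, Proposition 2b gives $K(L)\subset\mathcal E(\operatorname{Cov}M_\omega)$. Both converse statements follow. ∎

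### A.7 Proof of Proposition 11

Let $d=1$, and let $L$ have density proportional to $e^{-|z|}(1+\mathbf 1\{z>0\})$. Because of the jump, the left side of (5) is of order $|tb|$ as $t\to0$. Hence $K(L)=\{0\}$. We also have $L^v\le2e^{|v|}L$ as measures.

Use (14) with $b_r=1/R_r$, where the sequence $R_r\ge4$ takes every integer value at least $4$ infinitely often. The model consists of all $\omega$ with $\omega_r/R_r\to0$. Use the algorithm of Section A.5 with the following kernel, where $R=R_r$.

- If $t\le\sqrt R$, draw $\zeta$ from $L$.
- If $t>\sqrt R$, let $\alpha=\Phi(-t/2)$. Draw $\zeta$ from $L^{t/R}$ when $T>t/2$, and from $(L-\alpha L^{t/R})/(1-\alpha)$ otherwise. The latter is a probability measure because $2\alpha e^{t/R}\le e^{t/R-t^2/8}\le1$.

This kernel sends $\mathcal N(0,1)$ exactly to $L$. It sends $\mathcal N(t,1)$ to within $O(R^{-1/2})$ of $L^{t/R}$ in $d_{BL}$. Thus $d_{BL}(L_m,L)=O(m^{-1/6}+\omega_rR_r^{-1/2})$, which tends to zero at every point of the model.

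Suppose that $\widetilde\beta_n$ has error $o_p(n^{-1/2})$ at every point. Put $n_r=(R_r/\epsilon_r)^2$. Starting from $\omega=0$, we change one digit for each $R=4,5,\dots$. The current $\omega$ has finite support and so belongs to the model. Choose $r$ beyond its support, with $R_r=R$, so large that
$$\mathbb P_\omega\big(\sqrt{n_r}\,|\widetilde\beta_{n_r}-\beta_\omega|>1/4\big)\le\Phi(-R-1)$$
and $\epsilon_r\sqrt{n_{r'}}\le1/100$ for all earlier choices $r'$. Now set $\omega_r=1$.

This moves the mean by $R/\sqrt{n_r}$. By the Neyman–Pearson lemma, the displayed event, with the old target, has probability at most $\Phi(-1)$ under the new law. The target itself moves by $1/\sqrt{n_r}$. All later changes together move the mean and the target by at most $0.02/\sqrt{n_r}$.

The final $\omega$ belongs to the model. At each chosen $n_r$, the error exceeds $1/(2\sqrt{n_r})$ with probability at least $1/2$. This is a contradiction. ∎

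### A.8 Proof of Proposition 12

In the logistic model, let $C$ be the Hessian of the population loss at $\beta_*$ and let $\lambda=\tau$. In the linear model, let $C=\mathbb E\mathbf X\mathbf X^\top$ and $\lambda=\tau\sigma$. Evaluate the objective at $\beta_*+u/\sqrt m$, subtract its value at $\beta_*$, and multiply by $m$ or $m\sigma$, respectively. By Taylor's formula and the central limit theorem, these convex functions of $u$ converge in finite-dimensional distribution to
$$\tfrac12u^\top Cu-u^\top CG_D+\lambda\max_{\xi\in\Xi}\langle\xi,u\rangle,\qquad G_D\sim\mathcal N(0,D).$$
The limit has a unique minimizer $Z$. For convex random functions, this implies convergence in distribution of the minimizers, as in Knight and Fu (2000). Let $L$ be the law of $Z$.

The optimality condition is $Z=G_D-\lambda C^{-1}\xi$, where $\xi\in\Xi$ maximizes $\langle\xi,Z\rangle$. Since $\Xi$ is bounded, Proposition 2d gives $K(L)\subset\mathcal E(D)$.

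At a point of $\mathcal V$, every $\xi\in\Xi$ is a maximizer. Hence $Z\in\mathcal V$ whenever $G_D\in\mathcal V+\lambda C^{-1}\Xi$. This convex set has nonempty interior, because $\mathcal V+C^{-1}\mathcal V^\perp=\mathbb R^d$. Thus $L(\mathcal V)>0$, and Proposition 2d gives $K(L)\subset\mathcal V$.

Conversely, shifting $G_D$ by a vector of $\mathcal V$ shifts $Z$ by the same vector. So (1) holds for every $b\in\mathcal V\cap\mathcal E(D)$. We conclude that $K(L)=\mathcal V\cap\mathcal E(D)=\mathcal E(D_{\mathcal V})$, and Theorem 5 gives the remaining claim. ∎
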